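\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}

\begin{document}

\title{The exact minimax risk of Cox regression from terminal covariate values without a model for the covariate dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much can be learned about the Cox model when a temporal covariate is recorded only at the event time, as in hospital discharge files, and its dynamics are left unspecified. The covariate may be any continuous It\^o process in $\R^p$, Markov or not, with a sub-Gaussian start, a drift of linear growth and a volatility matrix between $\ua I$ and $\oa I$. We show that the regression coefficient and the baseline hazard are identified, and that the minimax relative error for the coefficient from $n$ records is
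\[
(1+o(1))\,\frac{\log(\oa/\ua)}{4\log\log n}.
\]
An explicit estimator based on the convex hull of the terminal values attains this risk. The rate cannot be improved in any neighbourhood of any smooth scalar diffusion with bounded coefficients and a fixed starting point. Identification is lost once arbitrarily small and rare jumps are allowed, or the volatility may vanish. For a nondecreasing covariate, such as cumulative cost, we give the sharp identified set. It is $[0,\infty)$ when total cost follows a lognormal regression that increases with length of stay.
\end{abstract}

\section{Introduction}

Cox regression with a temporal covariate $Z_t\in\R^p$ \citep{cox,ag} specifies the hazard of the event time $T$ as
\begin{equation}\label{cox}
\lambda(t)\exp(b^\top Z_t),
\end{equation}
with unknown baseline $\lambda$ and coefficient $b$. The partial likelihood compares a subject who fails at time $t$ with those still at risk at $t$. Hospital discharge files do not permit this comparison. They list the length of stay $T$ and the final value $Z_T$ of a covariate such as the accumulated charge. In the language of case-control studies, there are no controls.

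\citet{zzz} proposed to fit \eqref{cox} from such records by giving the covariate a parametric velocity and maximizing a full likelihood. In their Section 5.3 they left identification for semimartingale covariates open. Their proposal also raises a more basic question. No path is ever seen, so a model for the paths is hard to justify. How much do the records say about $b$ when no such model is assumed?

Earlier work does not answer this. Joint models use repeated measurements \citep{td,dgm}. Hazards driven by diffusions go back to \citet{wm}, and inference from partial observation has relied on specified dynamics \citep{ym}. \citet{wcl} use a marker measured at failure in a parametric Wiener model. \citet{ns} recover a diffusivity from killing positions when the killing rate is known. On the negative side, \citet[Theorem 2.7]{zr} show that a prescribed velocity can be matched to any joint density of charge and stay if the discharge rule is unrestricted. A similar ambiguity between motion and death is known for population snapshots \citep{weinreb,nm}.

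In this paper we answer the question for continuous semimartingales whose volatility lies between two positive constants $\ua<\oa$. The drift and volatility may depend on time, on the whole past and on latent variables. We prove that $b$ and $\lambda$ are nevertheless identified, in every dimension, and that
\begin{equation}\label{main}
\inf_{\hat b}\ \sup_{\text{models}}\ E\,\frac{|\hat b-b|}{|b|}\ \sim\ \frac{\log(\oa/\ua)}{4\log\log n}.
\end{equation}
To halve the right-hand side, one must replace $n$ by $n^{\log n}$. The obstruction is local: it arises from perturbations of the dynamics that are arbitrarily small and that no test can detect. A faster guarantee must therefore come from further assumptions on the covariate process.

The information about $b$ lies in the extreme records, so this is a case of identification at infinity \citep{chamberlain}. Slow rates of a related origin occur in mixed proportional hazards models \citep{ishwaran,rw}. To our knowledge, neither consistency nor a minimax bound has been published for terminal records with unspecified dynamics.

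Our tail estimates adapt to non-Markov processes the exponential weights of \citet{agmon} and the path-space lower bounds of \citet{cs}. For Brownian motion and constant $\lambda$, the same tails follow from classical Bessel function formulas \citep{my}. The lower bound in \eqref{main} is a two-point argument in the manner of Le Cam. Its main step is to construct dynamics that hide a change in $b$, using a differential inequality of the kind introduced by \citet{ly}.

Section 2 defines the estimator. Section 3 states the main results and treats covariates with jumps or without volatility. Section 4 gives two examples, one on medical cost, and Section 5 discusses the scope of the results. The Appendix contains the proofs.

\section{ESTIMATION PROCEDURE}

\subsection{Distribution of a Record}

Fix a study period $[0,\tau]$ and a process $Z$ adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Let $\mathcal E$ be a standard exponential variable independent of $\mathcal F_\tau$, and put
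\[
H_t=\int_0^t\lambda(s)e^{b^\top Z_s}\,ds,\qquad T=\inf\{t\le\tau:H_t\ge\mathcal E\},\qquad S(t)=P(T>t),
\]
with $\inf\emptyset=\infty$. A \emph{model} consists of $b$, $\lambda$ and the process $Z$. The \emph{record} of a subject is $(T,Z_T)$ if $T\le\tau$. Otherwise it states only that $T>\tau$. We observe $n$ independent records and write $(T_i,Z_i)$ for the observed pairs.

Conditioning on $\mathcal F_\tau$ gives, for Borel $g\ge0$,
\begin{equation}\label{record}
E[g(Z_T,T);\,T\le\tau]=\int_0^\tau\lambda(t)\,E\big[g(Z_t,t)\,e^{b^\top Z_t-H_t}\big]\,dt .
\end{equation}
This is the familiar fact that the covariate law among failures is an exponential tilt of the law among survivors; see for instance \citet{xo}. In particular,
\begin{equation}\label{baseline}
E\big[e^{-b^\top Z_T};\,T\le t\big]=\int_0^t\lambda(s)S(s)\,ds .
\end{equation}

\subsection{Convex Hull Estimator}

For $n\ge16$ let $\ell=\log\log n$, $h_n=\tau/(4\ell)$ and $I_n=(\tau/2,\tau/2+h_n]$. Define
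\begin{equation}\label{pilot}
m_n(v)=\max_{i:\,T_i\in I_n}v^\top Z_i,\qquad \hat r=\min_{|v|=1}m_n(v),\qquad \check b=\frac{2\ell}{\hat r}\,\hat v,
\end{equation}
where $\hat v$ is a measurable choice of minimizer. When the convex hull of these $Z_i$ surrounds the origin, $\hat r\hat v$ is a boundary point closest to the origin. We refine the pilot estimator $\check b$ by setting
\begin{equation}\label{final}
\hat\lambda=\frac{\sum_{i:\,T_i\in I_n}e^{-\check b^\top Z_i}}{h_n\,\#\{i:T_i>\tau/2\}},\qquad
\hat b=\frac{\hat v}{\hat r}\left(2\ell+\log\frac{|\check b|^2\sqrt{\ua\oa}}{8\hat\lambda}\right).
\end{equation}
An estimator is set to zero when its formula is undefined. Finally, $\hat b$ is projected onto the ball $|b|\le K$, where $K$ is the constant of Section 3.

\begin{remark}
The idea is that a diffusing covariate can travel a distance of order $\sqrt{\log n}$ in any direction that does not raise the hazard. In the direction of $b$, survival to a level $z$ has probability about $\exp(-Ce^{b^\top z/2})$. The hull therefore has a nearly flat face close to the hyperplane $b^\top z=2\log\log n$.
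\end{remark}

\section{LARGE SAMPLE PROPERTIES}

\subsection{Identification and Minimax Risk}

Fix $0<\ua<\oa$ and $K>1$, and write $Z_t^*=\sup_{s\le t}|Z_s|$. We use the following conditions.

\medskip
$C1$. $Z_t=Z_0+\int_0^t\epsilon_s\,ds+M_t$, where $\epsilon$ is progressively measurable and $M$ is a continuous martingale with $M_0=0$, $\langle M\rangle_t=\int_0^t\alpha_s\,ds$ and $\ua I\le\alpha_s\le\oa I$.

$C2$. $|Z_0|\le\xi$ and $|\epsilon_t|\le\xi+KZ_t^*$ for an $\mathcal F_0$-measurable $\xi$ with $E\exp(\xi^2/K^2)\le2$.

$C3$. $1/K\le\lambda\le K$ and $1/K\le|b|\le K$.

$C4$. $\lambda$ is Lipschitz with constant $K$.
\medskip

Conditions $C1$ and $C2$ only bound the characteristics of $Z$. They cover Brownian and Ornstein--Uhlenbeck covariates with Gaussian random intercepts and slopes, as well as nonlinear and path-dependent dynamics. Let $\mathcal M$ be the class of models satisfying $C1$--$C4$.

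\begin{theorem}\label{th-id}
(1) There are $c,C>0$ such that $P(|\check b-b|>C/\ell)\le Cn^{-c}$ in every model satisfying $C1$--$C3$.

(2) Suppose two models satisfy $C1$--$C3$, possibly with different constants and with $b=0$ also allowed. If their records have the same law, then they have the same $b$ and, almost everywhere, the same $\lambda$.
\end{theorem}

\begin{theorem}\label{th-risk}
For every $p\ge1$,
\[
\lim_{n\to\infty}\ (\log\log n)\ \inf_{b_n^*}\ \sup_{\mathcal M}\ E\,\frac{|b_n^*-b|}{|b|}=\frac14\log\frac{\oa}{\ua},
\]
where the infimum is over all estimators based on $n$ records. The estimator $\hat b$ attains the limit.
\end{theorem}

The lower bound comes from a local statement. Call a model a \emph{reference model} if $p=1$, $b\ne0$, $\lambda$ is smooth and positive on $[0,\tau]$, and
\[
dZ_t=q(Z_t)\,dt+\sqrt{a(Z_t)}\,dW_t,\qquad Z_0=0,
\]
where $q$, $a$ and all their derivatives are bounded and $\inf a>0$.

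\begin{theorem}\label{th-local}
Fix a reference model and $s\in\R$. For large $n$ there is a model with coefficient $b_n=(1+s/(2\ell))b$ and baseline $\lambda_n$, whose covariate is a diffusion started at $0$ with drift $q_n(z,t)$ and volatility $a_n(z,t)$, such that:

(1) $\|q_n-q\|_\infty+\|\lambda_n-\lambda\|_{C^1}=O(1/\ell)$;

(2) $\min(1,e^s)-o(1)\le a_n/a\le\max(1,e^s)+o(1)$ uniformly in $(z,t)$;

(3) the total variation distance between the record laws of the two models is $O(n^{-j})$ for every $j$.
\end{theorem}

\begin{remark}
Take a root-$n$ confidence interval built from a parametric family that contains the reference model. For any $s\ne0$, however small, its coverage tends to zero along the models of Theorem \ref{th-local}. By (3), the power of every goodness-of-fit test against these models is asymptotically no greater than its level.
\end{remark}

\subsection{Extension}

Theorem \ref{th-id} does not carry over to semimartingales with jumps.

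\begin{theorem}\label{th-jump}
Fix a reference model with $b>0$ and a jump size $\Delta>0$. For every sufficiently small $\delta>0$ there is a model with coefficient $b+\delta$ and exactly the same record law. Its covariate starts at $0$, has the same volatility $a$, and makes jumps of size $\Delta$ at a rate that is uniformly $O(\delta)$. Its drift and baseline are uniformly within $O(\delta)$ of $q$ and $\lambda$.
\end{theorem}

We next consider scalar covariates of bounded variation, the class studied by \citet{zzz}. Here a path is required to exist only up to $T\wedge\tau$. Suppose $S(\tau)>0$ and that $(Z_T,T)$ has a positive $C^1$ sub-density $f$ on $\R\times[0,\tau]$ with $\int\sup_t(f+|\partial_tf|)e^{c|z|}dz<\infty$ for all $c$. For $b\in\R$ define
\[
\lambda_b(t)=\frac{\int e^{-bz}f(z,t)\,dz}{S(t)},\qquad u_b=\frac{e^{-bz}f}{\lambda_b},\qquad J_b(z,t)=\int_z^\infty(\partial_tu_b+f)(y,t)\,dy .
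\]

\begin{theorem}\label{th-bv}
(1) For every $b\in\R$, the density $f$ is generated by the model with coefficient $b$, baseline $\lambda_b$, initial density $u_b(\cdot,0)$ and velocity $\dot Z_t=(J_b/u_b)(Z_t,t)$.

(2) The density $f$ is generated by some model with coefficient $b$ and a right-continuous nondecreasing covariate if and only if $J_b\ge0$ everywhere.
\end{theorem}

\section{Examples}

\begin{example}[Bounded velocity]
The lower bound on the volatility in $C1$ cannot be dropped, even when $C2$--$C4$ hold. Let $\pi_b$ be the density on $[0,1]$ proportional to $e^{-bz}$. Draw $Z_0$ from $\pi_b$, use the Cox hazard $1/\pi_b(z)$, and use the velocity $q_b(z)=\pi_b(z)^{-1}\int_z^1(1-\pi_b)$, which is smooth and vanishes at $0$ and $1$. Since $(q_b\pi_b)'=\pi_b-1$, the survivors have sub-density $e^{-t}\pi_b(z)$. The record density is then $e^{-t}$ on $[0,1]\times[0,\tau]$ for every $b$.
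\end{example}

\begin{example}[Medical cost]
Let $Z$ be the logarithm of the cumulative charge. Since $J_0=S(t)\,\partial_tP(Z_T>z\mid T=t)$, the value $b=0$ is compatible with a nondecreasing charge exactly when total charge is stochastically increasing in length of stay.

Suppose now that $T$ has a smooth positive density $g$, and that $Z_T$ given $T=t$ is $N(\mu(t),\varsigma^2)$ with $\mu$ smooth and nondecreasing. Put $x=(z-\mu(t)+b\varsigma^2)/\varsigma$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then
\[
J_b=S(t)\mu'(t)\varphi(x)/\varsigma+g(t)\{\Phi(x)-\Phi(x-b\varsigma)\}.
\]
This is nonnegative if $b\ge0$. If $b<0$, then $J_b/\varphi(x)\to-\infty$ as $x\to-\infty$. The identified set is therefore exactly $[0,\infty)$.

\citet{zzz} report the coefficient $-0.79$ for log-charge and connect its sign with the positive correlation between charge and stay. The example shows that such a correlation, however strong, does not by itself support a negative coefficient. \citet{akh} exhibits a related spurious protective effect when a covariate containing the follow-up time is treated as a baseline variable.
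\end{example}

\section{Remarks and Conclusion}

For continuous nondegenerate semimartingales, terminal records determine the Cox model, and \eqref{main} is the exact cost of leaving the dynamics unspecified. We close with three remarks on scope.

\subsection{Fixed Covariates}
Categorical fixed covariates, such as diagnosis codes, can be handled by applying Theorem \ref{th-id} within each stratum. The stratum baselines are identified, and hence so are their ratios. The dynamics may differ between strata.

\subsection{Censoring}
The lower bounds use the fact that $Z_\tau$ is not recorded for subjects still at risk at $\tau$. A census of these subjects would supply controls and change the problem. By \eqref{record}, $b$ would then be the slope of the log density ratio between failures and survivors at $\tau$.

\subsection{Dispersed Initial Values}
Theorem \ref{th-risk} is a worst-case result over initial laws, and Theorem \ref{th-local} concerns a fixed start. If the initial risk score is known to have a long upper tail, very early failures may permit faster rates. We do not determine those rates.

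\appendix
\section{Appendix}

The letters $c,C$ denote positive constants that may change from line to line. In Sections \ref{A1} and \ref{A2} they depend only on $p,\tau,K,\ua,\oa$ unless a subscript says otherwise, and all error terms are uniform over the models considered.

\subsection{Proof for Theorem \ref{th-id}}\label{A1}

Gronwall's inequality gives $Z^*_\tau\le C(\xi+\sup_t|M_t|)$. By $C2$ and the exponential inequality for continuous martingales,
\begin{equation}\label{subg}
P(\xi+KZ_\tau^*\ge y)\le Ce^{-cy^2}\qquad(y\ge0).
\end{equation}
Fix a constant $R$ with $P(\xi\le R,\,Z_\tau^*\le R)\ge1/2$. In particular $S(\tau)\ge c$.

We also need an entropy inequality. Let $dQ/dP=\exp(N_\tau+\langle N\rangle_\tau/2)$, where $N$ is a continuous square-integrable $Q$-martingale started at $0$. For $U\ge0$ put $D=E_Q[U+\langle N\rangle_\tau/2]$. Jensen's inequality under $Q(\cdot\mid A)$ and the bound $E_Q|N_\tau|\le\sqrt{2D}$ give
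\begin{equation}\label{entropy}
E[e^{-U};A]\ge Q(A)\exp\{-(D+\sqrt{2D})/Q(A)\}.
\end{equation}

Write $\gamma=|b|$, $v_0=b/\gamma$, $X_t=v_0^\top Z_t$ and $t_1=\tau/2$. For $0<h\le\tau/4$ let $I=(t_1,t_1+h]$, and let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $\lambda$ on $[t_1-h,t_1+h]$. Define
\[
\Psi_-(x)=\gamma^{-1}\sqrt{8\lambda_-/\oa}\;e^{\gamma x/2},\qquad \Psi_+(x)=\gamma^{-1}\sqrt{8\lambda_+/\ua}\;e^{\gamma x/2}.
\]

\begin{lemma}\label{tails}
Assume $C1$--$C3$. In (a) and (b), let $x\to\infty$ with $h\ge x^{-2}$.

(a) $P(X_t\ge x\text{ for some }t\in I\text{ with }t\le T)\le\exp\{-(1-o(1))\Psi_-(x)\}$. If $Z_0=0$, the same holds with $[0,\tau]$ in place of $I$ and $1/K$ in place of $\lambda_-$.

(b) $P(T\in I,\ X_T\ge x,\ |Z_T|\le2x^2)\ge\exp\{-(1+o(1))\Psi_+(x)\}$.

(c) If $b^\top y\le0$, then $P(T\in I,\ |Z_T-y|\le C)\ge h\exp\{-C(1+|y|^2)\}$. This also holds when $b=0$.
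\end{lemma}

\begin{proof}
(a) Put $m=e^{\gamma x/2}$ and $d=m^{3/5}$. Define
\[
\sigma_d=\inf\{t:\xi+KZ^*_t\ge d\},\quad \sigma_0=\inf\{t\ge t_1-h:X_t\le2x/3\},\quad \sigma_1=\inf\{t\ge\sigma_0:X_t\ge x\}.
\]
We have $P(\sigma_d\le\tau)\le Ce^{-cm^{6/5}}$ by \eqref{subg}, and $P(\sigma_0>t_1,\,T\ge t_1)\le e^{-hm^{4/3}/K}$. Both are negligible because $\Psi_-(x)\asymp m$.

Fix $\eta\in(0,1)$ and let $G=(1-\eta)\Psi_-$. On $[t_1-h,t_1+h]$ and before $\sigma_d$, the drift of $e^{G(X_t)-H_t}$ is at most $e^{G(X_t)-H_t}$ times
\[
d\,G'(X_t)+\tfrac12\oa\,(G''+G'^2)(X_t)-\lambda_-e^{\gamma X_t}\le Cd\,e^{\gamma X_t/2}-\eta\lambda_-e^{\gamma X_t}.
\]
This is negative unless $e^{\gamma X_t/2}\le C_\eta d$. Hence the drift is at most $e^{C_\eta d}$. Optional stopping between $\sigma_0$ and $\sigma_1\wedge\sigma_d\wedge(t_1+h)$ yields
\[
e^{G(x)}E\big[e^{-H_{\sigma_1}};\ \sigma_0\le t_1,\ \sigma_1\le\sigma_d\wedge(t_1+h)\big]\le e^{G(2x/3)}+\tau e^{C_\eta d}=e^{o(m)}.
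\]
Since $P(T\ge\sigma_1\mid\mathcal F_\tau)=e^{-H_{\sigma_1}}$ and $\eta$ is arbitrary, the claim follows. If $Z_0=0$, take $\sigma_0=0$ and work on $[0,\tau]$.

(b) Condition on $\{\xi\le R,\,Z^*_{t_1}\le R\}$, on which $H_{t_1}\le C$. Let $\sigma$ be the first time after $t_1$ at which $X\ge x$ or $|Z|\ge x^2$, capped at $t_1+h/2$. Put
\[
\kappa(y)=\lambda_+e^{\gamma\max(y,x/2)},\qquad s_t=v_0^\top\alpha_tv_0,\qquad \beta_t=\sqrt{2\kappa(X_t)s_t}.
\]
Let $Q$ be the Girsanov measure that adds the bounded drift $\beta_t\alpha_tv_0/s_t$ to $Z$ on $[t_1,\sigma]$. It adds $\beta_t$ to the drift of $X$, and $\langle N\rangle_\tau/2=\int_{t_1}^\sigma\kappa(X_t)\,dt$.

On this interval $\beta_t\ge ce^{\gamma x/4}$ and $|\epsilon_t|\le Cx^2$. So the $Q$-drift of $X$ is $(1+o(1))\beta_t$, and that of $Z$ has norm at most $C\beta_t$. As $X_\sigma-X_{t_1}\le x+R$, we obtain in turn
\[
E_Q\int_{t_1}^\sigma\beta_t\,dt\le Cx,\qquad E_Q(\sigma-t_1)\le Cxe^{-\gamma x/4},\qquad E_Q|Z_\sigma|\le Cx.
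\]
By Markov's inequality, $A=\{X_\sigma=x\}$ has $Q(A)\to1$.

The function $G(y)=\int_0^y\sqrt{2\kappa/\ua}$ is convex and increasing, and $G'(X_t)\beta_t\ge2\kappa(X_t)$. It\^o's formula therefore gives
\[
(1-o(1))\,E_Q\int_{t_1}^\sigma2\kappa(X_t)\,dt\le G(x)-G(-R)\le(1+o(1))\Psi_+(x).
\]
Apply \eqref{entropy} with $U=H_\sigma-H_{t_1}\le\int_{t_1}^\sigma\kappa(X_t)\,dt$. It shows that $P(A,\,T>\sigma)\ge\exp\{-(1+o(1))\Psi_+(x)\}$.

Given $\mathcal F_\sigma$, the drift bound and Doob's inequality show that $Z$ stays within $1/x$ of $Z_\sigma$ for a further time $e^{-\gamma x}\le h/2$ with probability at least $1/2$. On $A$, the hazard accumulated in that time is then at least $c$. This proves the bound for the event $\{T\in I,\ X_T\ge x-1/x,\ |Z_T|\le x^2+1\}$. Replacing $x$ by $x+1/x$ gives (b).

(c) Condition on $\{\xi\le R\}$ and let $\pi(t)=\min(t/t_1,1)\,y$. Let $\sigma$ be the first time at which $|Z_t-\pi(t)|\ge R_1$, capped at $\tau$, for a constant $R_1>R$. Let $Q$ add the drift $\pi'(t)-\epsilon_t$ up to $\sigma$. This drift has norm at most $C(1+|y|)$.

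Under $Q$ the stopped process $Z-\pi$ is a martingale. By Doob's inequality we can choose $R_1$ so that $A=\{\sigma=\tau\}$ has $Q(A)\ge1/2$. Before $\sigma$ the hazard lies between $ce^{-K|y|}$ and $C$. Thus \eqref{entropy} with $U=H_\sigma$ gives $E[e^{-H_\tau};A]\ge e^{-C(1+|y|^2)}$. On $A$ we have $P(T\in I\mid\mathcal F_\tau)\ge che^{-K|y|}e^{-H_\tau}$, and (c) follows.
\end{proof}

Now take $h=h_n$, fix $\eta>0$, and define $x^\pm$ by
\begin{equation}\label{xpm}
\gamma x^+=2\ell+\log\frac{\gamma^2\oa}{8\lambda_-}+\eta,\qquad \gamma x^-=2\ell+\log\frac{\gamma^2\ua}{8\lambda_+}-\eta .
\end{equation}
Then $\Psi_-(x^+)=e^{\eta/2}\log n$ and $\Psi_+(x^-)=e^{-\eta/2}\log n$. Complete $v_0$ to an orthonormal basis $v_0,\dots,v_{p-1}$, and let $\varrho=c_0\sqrt{\log n}$ with $c_0$ small. By Lemma \ref{tails}, outside an event of probability $O(n^{-c_\eta})$ the records with $T_i\in I_n$ have three properties:
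\begin{itemize}
\item[(i)] all of them satisfy $v_0^\top Z_i\le x^+$;
\item[(ii)] one of them satisfies $v_0^\top Z_i\ge x^-$ and $|Z_i|\le C\ell^2$;
\item[(iii)] each of the points $-\varrho v_0,\pm\varrho v_1,\dots,\pm\varrho v_{p-1}$ is within distance $C$ of one of them.
\end{itemize}

For a unit vector $v\ne v_0$, the largest of $-v^\top v_0,|v^\top v_1|,\dots,|v^\top v_{p-1}|$ is at least $|v-v_0|/(2\sqrt p)$. Hence (iii) gives $m_n(v)\ge c\varrho|v-v_0|-C$. By (i), $\hat r\le m_n(v_0)\le x^+$. Combining these facts and then using (ii), we get
\begin{equation}\label{hull}
|\hat v-v_0|\le\frac{C\ell}{\sqrt{\log n}},\qquad x^--\frac{C\ell^3}{\sqrt{\log n}}\le\hat r\le x^+ .
\end{equation}
With $\eta=1$ this gives $\gamma\hat r=2\ell+O(1)$ and proves (1).

If $b=0$, apply Lemma \ref{tails}(c) at $\pm\varrho$ times each coordinate vector. Then $\hat r\ge c\sqrt{\log n}$ with probability tending to one, so $\check b\to0$. Thus the statistic $\check b$, which involves none of the constants in $C1$--$C3$, is consistent in both models of (2). They share $b$, and by \eqref{baseline} they share $\lambda$. \qed

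\subsection{Proof for Theorem \ref{th-risk}}\label{A2}

\emph{Upper bound.} By \eqref{record} and \eqref{subg}, $E[e^{j|Z_T|};\,T\in I_n]\le C_jh_n$ for each fixed $j$. With \eqref{baseline} and $C4$, this shows that $(nh_n)^{-1}\sum_{T_i\in I_n}e^{-b^\top Z_i}$ has mean $\lambda(t_1)S(t_1)+O(h_n)$ and variance $O(1/(nh_n))$. When $|\check b-b|\le1$, replacing $b$ by $\check b$ changes this average by at most
\[
|\check b-b|\cdot\frac1{nh_n}\sum_{T_i\in I_n}|Z_i|e^{(K+1)|Z_i|}.
\]
The second factor has bounded mean and variance $O(1/(nh_n))$. Chebyshev's inequality and Theorem \ref{th-id} give $\hat\lambda=\lambda(t_1)+O(1/\ell)$ outside an event of probability $o(1/\ell)$.

By $C4$, $\lambda_\pm=\lambda(t_1)+o(1)$. Put $B=2\ell+\log\{\gamma^2\sqrt{\ua\oa}/(8\lambda(t_1))\}$. Outside an event of probability $o(1/\ell)$, the bracket in \eqref{final} equals $B+o(1)$, while \eqref{xpm} and \eqref{hull} give
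\[
|\gamma\hat r-B|\le\tfrac12\log(\oa/\ua)+\eta+o(1),\qquad|\hat v-v_0|=o(1/\ell).
\]
Projection cannot increase the error, so
\[
\frac{|\hat b-b|}{|b|}\le\frac{\frac12\log(\oa/\ua)+\eta+o(1)}{2\ell}.
\]
On the exceptional event the loss is at most $2K^2$. Take expectations, let $n\to\infty$, and then let $\eta\to0$.

\emph{Lower bound.} Apply Theorem \ref{th-local}, proved next, with $q=0$, $\lambda=1$, $b=1$ and a constant $a\in(\ua,\oa)$. Use two values $s_-<0<s_+$ with $\ua<ae^{s_-}$ and $ae^{s_+}<\oa$. If $p>1$, append $p-1$ independent Brownian coordinates with volatility $a$ and coefficient zero. Given the original record, their terminal values have the same law in both models.

For large $n$ both models belong to $\mathcal M$, and the total variation distance between their $n$-sample laws tends to zero. Their coefficients $b_\pm$ satisfy $|b_\pm|\to1$. By the triangle inequality, every estimator has
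\[
E_+|b_n^*-b_+|+E_-|b_n^*-b_-|\ge(1-o(1))\,|b_+-b_-|=(1-o(1))\,\frac{s_+-s_-}{2\ell}.
\]
The larger term is at least half the sum. Let $s_+-s_-\uparrow\log(\oa/\ua)$. \qed

\subsection{Proof for Theorem \ref{th-local}}\label{A3}

By reflection we may assume $b>0$. Constants now depend on the reference model and on $s$, and subscripts $t,z,y$ on functions denote derivatives. Put $k=\lambda(t)e^{bz}$ and $L=\frac12a\partial_z^2+q\partial_z$. Let $u(\cdot,t)$ be the sub-density of $Z_t$ on $\{T>t\}$. The record density is $f=ku$, and for $t>0$ the function $u$ is a smooth positive solution of
\begin{equation}\label{fp}
u_t=\tfrac12(au)_{zz}-(qu)_z-f .
\end{equation}

\begin{lemma}\label{shape}
There is $z_0>0$ such that, uniformly in $0<t\le\tau$,
\begin{align}
u(y,t)&\le Ce^{-c(y^2-z^2)}u(z,t)&&\text{if $z$ lies between $0$ and $y$},\label{P1}\\
2\int_z^\infty(y-z)f(y,t)\,dy&\le(1+C/z)\,a(z)u(z,t)&&\text{if }z\ge z_0.\label{P2}
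\end{align}
Moreover $u(z,t)\le Ct^{-1/2}e^{-cz^2/t}$.
\end{lemma}

\begin{proof}
Let $\Xi(z)=\int_0^za^{-1/2}$, with inverse $\psi$. The process $\Xi(Z)$ has unit volatility and a drift $\mu$ that is bounded with all its derivatives. The Girsanov and Feynman--Kac formulas give
\[
u(z,t)=\Xi'(z)\exp\Big(\int_0^{\Xi(z)}\mu\Big)\,\omega(\Xi(z),t),\qquad \omega_t=\tfrac12\omega_{yy}-V\omega,
\]
where $V(y,t)=\lambda(t)e^{b\psi(y)}+\frac12(\mu^2+\mu')(y)$. With $B$ a standard Brownian bridge,
\[
\omega(y,t)=\frac{e^{-y^2/(2t)}}{\sqrt{2\pi t}}\,F(y,t),\qquad F(y,t)=E\exp\Big(-t\int_0^1V(\sqrt tB_r+ry,\,tr)\,dr\Big).
\]
Since $V\ge-C$, we have $F\le C$, which gives the Gaussian bound on $u$. Jensen's inequality gives $F\ge c$ for $y\le2$. Since $V_y\ge-C$, we have $F(y',t)\le e^{C(y'-y)}F(y,t)$ for $y'\ge y$. Hence
\[
\omega(y',t)\le C\exp\{-(y'^2-y^2)/(2\tau)+C|y'-y|\}\,\omega(y,t)
\]
whenever $y$ lies between $0$ and $y'$. As $\Xi$ is bi-Lipschitz and fixes $0$, and $(y'-y)^2\le y'^2-y^2$, this implies \eqref{P1}.

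For \eqref{P2}, choose $A>0$ so large that $\lambda'(t)\le Ab\psi'(y)\lambda(t)$ for all $y,t$. Then $V_t-AV_y\le C_1$. On $[1,2]\times(0,\tau]$, differentiation under the expectation shows that $F_y$ and $F_t$ are bounded. On that set, therefore,
\[
(\partial_t-A\partial_y)\log\omega\ge\frac{y^2}{2t^2}-\frac1{2t}+\frac{Ay}t-C\ge-C_2 .
\]
For small $h>0$ put $\omega^h(y,t)=e^{(C_2+C_1t)h}\omega(y-Ah,t+h)$. Because $V(y-Ah,t+h)\le V(y,t)+C_1h$, the function $\omega^h$ is a supersolution of the equation for $\omega$.

Compare the two functions on $[2,\infty)\times[0,\tau-h]$. At $y=2$ the last display gives $\omega^h\ge\omega$. At $t=0$ we have $\omega=0$. Both functions vanish uniformly as $y\to\infty$, and $V$ is bounded below. The maximum principle gives $\omega^h\ge\omega$ throughout. Letting $h\downarrow0$, we get $\omega_t\ge A\omega_y-C\omega$ for $y\ge2$.

In the original variable this reads $u_t\ge A(\sqrt a\,u)_z-Cu$ for $z\ge z_0:=\psi(2)$. By \eqref{fp},
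\[
f\le\tfrac12(au)_{zz}-\big((q+A\sqrt a)u\big)_z+Cu\qquad(z\ge z_0).
\]
Integrate this inequality against $2(y-z)$ over $y\in[z,Y]$. Let $Y\to\infty$ along points where $(au)_z\le0$, which exist because $au$ is positive and tends to zero. Integration by parts gives
\[
2\int_z^\infty(y-z)f\,dy\le a(z)u(z,t)+C\int_z^\infty(1+y-z)\,u(y,t)\,dy .
\]
By \eqref{P1}, $u(y,t)\le Ce^{-2cz(y-z)}u(z,t)$, so the last term is at most $Cu(z,t)/z$.
\end{proof}

The next lemma turns a solution of a forward equation into a model. It is a standard duality argument, and we include jumps for use in Section \ref{A4}.

\begin{lemma}\label{realize}
Let $\tilde a,\tilde q,\nu$ be bounded Borel functions on $\R\times[0,\tau]$ with $\inf\tilde a>0$ and $\nu\ge0$. Let $\tilde k\ge0$ be Borel and locally bounded, and put
\[
\tilde L\phi=\tfrac12\tilde a\phi_{zz}+\tilde q\phi_z+\nu\{\phi(z+\Delta,t)-\phi(z,t)\}.
\]
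Suppose that $\tilde u\in L^2$, that $\tilde k\tilde u\in L^1$, and that
\begin{equation}\label{weak}
\phi(0,0)+\iint(\phi_t+\tilde L\phi-\tilde k\phi)\,\tilde u=0\qquad\text{for all }\phi\in C_c^\infty(\R\times[0,\tau)).
\end{equation}
Then the process with generator $\tilde L$, started at $0$ and subject to the hazard $\tilde k$, has record density $\tilde k\tilde u$.
\end{lemma}

\begin{proof}
A scalar stochastic differential equation with bounded Borel coefficients and volatility bounded away from zero has a weak solution, unique in law \citep[Exercise 7.3.3]{sv}. It satisfies $E\int_0^\tau|g(Z_t,t)|\,dt\le C\|g\|_{L^2}$, and It\^o's formula holds for functions in the parabolic Sobolev space $W_2^{2,1}$ \citep[Chapter 2]{krylov}. Add the jumps by thinning a Poisson clock. The last two facts persist, as one sees by applying them between the clock times.

The survivors of this process thus have a sub-density $u^\circ\in L^2$ with $\tilde ku^\circ\in L^1$, and $u^\circ$ satisfies \eqref{weak}. In one space dimension $W_2^{2,1}$ embeds in the bounded continuous functions. By density, \eqref{weak} holds for both $\tilde u$ and $u^\circ$ with every $\phi\in W_2^{2,1}$ that vanishes at $t=\tau$.

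Given $g\in C_c^\infty$ and $j>0$, there is such a $\phi$ with $\phi_t+\tilde L\phi-(\tilde k\wedge j)\phi=-g$. Indeed, testing against $\phi-\phi_{zz}$ and using Gronwall's inequality gives the a priori bound $\|\phi\|_{W_2^{2,1}}\le C_j\|g\|_{L^2}$, and the method of continuity applies. The Feynman--Kac formula gives $|\phi|\le\tau\|g\|_\infty$. Subtracting the two instances of \eqref{weak},
\[
\Big|\iint g\,(\tilde u-u^\circ)\Big|\le\tau\|g\|_\infty\iint(\tilde k-j)^+|\tilde u-u^\circ|\longrightarrow0\qquad(j\to\infty).
\]
So $\tilde u=u^\circ$ almost everywhere.
\end{proof}

\emph{Step 1: tilting the survivors.} Let $\delta$ be small, with $|\delta|\le b/2$. Let $\chi$ be smooth with $\chi(0)=0$, $0\le\chi'\le1$ and $|\chi''|\le C$. Define
\[
\rho(t)=\frac{S(t)}{\int e^{-\delta\chi}u\,dz},\qquad w=\rho(t)e^{-\delta\chi(z)},\qquad\tilde u=wu,\qquad\tilde k=k/w .
\]
Then $\tilde k\tilde u=f$ and $\int\tilde u\,dz=S(t)$. Also $\tilde u\in L^2$, and $\tilde u(\cdot,t)$ tends weakly to the point mass at $0$ as $t\downarrow0$. By the Gaussian bound on $u$,
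\[
\frac d{dt}\int(e^{-\delta\chi}-1)u\,dz=\int\{Le^{-\delta\chi}-(e^{-\delta\chi}-1)k\}u\,dz=O(\delta).
\]
Consequently
\begin{equation}\label{wb}
\|\rho-1\|_{C^1}\le C|\delta|,\qquad|w_t+Lw|\le C|\delta|w,\qquad|1/w-1|\le C|\delta|(1+|z|)e^{|\delta\chi(z)|}.
\end{equation}
Multiplying \eqref{fp} by $w$ gives
\begin{equation}\label{tilt}
\tilde u_t+f=\tfrac12(a\tilde u)_{zz}-\big((q-\delta a\chi')\tilde u\big)_z+r,\qquad r=(w_t+Lw)u+(1-w)f .
\end{equation}
We have $\int r\,dz=\frac d{dt}\int\tilde u\,dz+\int f\,dz=0$. By \eqref{wb}, $|r|\le C|\delta|\tilde u$ on any fixed half-line $(-\infty,z']$, with $C$ depending on $z'$.

A remainder of this size can be absorbed into the drift. Precisely,
\begin{equation}\label{flux}
\text{if }\int r_1\,dz=0\text{ and }|r_1|\le C|\delta|\tilde u,\quad\text{then}\quad\Big|\int_z^\infty r_1\,dy\Big|\le C'|\delta|\,\tilde u(z,t).
\end{equation}
To see this, integrate over $[z,\infty)$ if $z\ge0$ and over $(-\infty,z]$ if $z<0$, using \eqref{P1} and $w(y,t)\le e^{|\delta||y-z|}w(z,t)$. Such a term $r_1$ in \eqref{tilt} is absorbed by using the drift
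\begin{equation}\label{drift}
\tilde q=q-\delta a\chi'+\frac1{\tilde u}\int_z^\infty r_1\,dy=q+O(\delta).
\end{equation}

\emph{Step 2: absorbing the upper tail into the volatility.} Take $\delta=sb/(2\ell)$ and $z_n=(2\ell+\sqrt\ell)/b$. Choose $\chi$ equal to $z$ on $(-\infty,z_n]$ and constant on $[z_n+1,\infty)$. Then $\delta z_n\to s$. On $z\ge0$ we have $c\le w\le C$ and $|w_z|\le C|\delta|$.

Fix a smooth $\zeta:\R\to[0,1]$ that equals $0$ for $z\le z_0$ and $1$ for $z\ge z_0+1$. Put
\[
\Gamma(z,t)=2\int_z^\infty(y-z)(1-w(y,t))f(y,t)\,dy,\qquad\tilde a=a+\frac{\zeta\Gamma}{\tilde u},\qquad r_1=r-\tfrac12(\zeta\Gamma)_{zz}.
\]
Then $\int r_1\,dz=0$, and $|r_1|\le C|\delta|\tilde u$ in each of three regions. For $z\le z_0$ we have $r_1=r$. For $z\ge z_0+1$ we have $r_1=(w_t+Lw)u$. In between, $\Gamma$, $\Gamma_z$ and $\Gamma_{zz}$ are $O(\delta)u$ by \eqref{P1} and \eqref{wb}. With $\tilde q$ from \eqref{drift}, equation \eqref{tilt} becomes
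\begin{equation}\label{newfp}
\tilde u_t=\tfrac12(\tilde a\tilde u)_{zz}-(\tilde q\tilde u)_z-\tilde k\tilde u .
\end{equation}

We now bound $\tilde a$. For $z\ge z_0$ let $\Theta=2\int_z^\infty(y-z)f\,dy/(au)$, so that $0\le\Theta\le1+C/z$ by \eqref{P2}. Integrating \eqref{P2} once more and using \eqref{P1} gives $\int_z^\infty(y-z)^2f\,dy\le Cu(z,t)$. Since $|w_z|\le C|\delta|$, it follows that $\Gamma=(1-w)\Theta au+O(\delta)u$. Also $|1/w-1|\le C|\delta|z$ by \eqref{wb}. Therefore, uniformly,
\[
\tilde a/a=1+\min(\zeta\Theta,1)\,(1/w-1)+O(\delta).
\]
For $z\ge z_0$, the value $1/w=e^{\delta\chi}/\rho$ is within $o(1)$ of the interval with endpoints $1$ and $e^s$. For $z\le z_0$ we have $\tilde a=a$. This proves (2) with $a_n=\tilde a$.

\emph{Step 3: returning to the Cox model.} Put $q_n=\tilde q$ and $\lambda_n=\lambda/\rho$. Then (1) follows from \eqref{wb} and \eqref{drift}. By \eqref{newfp} and Lemma \ref{realize} with $\nu=0$, the diffusion $(q_n,a_n)$ with hazard $\tilde k$ has exactly the record density $f$.

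For $z\le z_n$ we have $\tilde k=\lambda_n(t)e^{b_nz}$. Use the same path and the same $\mathcal E$ with the hazard $\tilde k$ and with this Cox hazard. The two records agree unless the path reaches $z_n$ before the event. The Cox model satisfies $C1$--$C3$ with constants free of $n$. By Lemma \ref{tails}(a), the probability of disagreement is at most
\[
\exp(-ce^{b_nz_n/2})\le\exp\big(-c'e^{\sqrt\ell/2}\log n\big).
\]
This proves (3). \qed

\subsection{Proof for Theorem \ref{th-jump}}\label{A4}

Constants may now depend on $\Delta$. Use Step 1 of Section \ref{A3} with $\chi(z)=z$ and $\delta>0$. Then $\tilde k=(\lambda/\rho)e^{(b+\delta)z}$ is a Cox hazard everywhere. Since $\rho\le e^{C\delta}$, there is $z_1\ge z_0$, independent of $\delta$, such that $w\le1$ for $z\ge z_1$. Define
\[
g=\mathbf 1\{z\ge z_1+\Delta\}(1-w)f\ge0,\qquad\nu(z,t)=\frac{g(z+\Delta,t)}{\tilde u(z,t)} .
\]

Let $z\ge z_0$. By \eqref{P1}, $u(y,t)\ge cu(z+\Delta/2,t)$ for $y\in[z,z+\Delta/2]$. Inserting this in \eqref{P2} gives $u(z+\Delta/2,t)\le Ce^{-bz}u(z,t)$. Applied twice, it gives $u(z+\Delta,t)\le Ce^{-2bz}u(z,t)$. Hence $\nu\le C\delta(1+z)e^{(\delta-b)z}\le C\delta$ for $z\ge z_1$, while $\nu=0$ for $z<z_1$.

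Jumps of size $\Delta$ at rate $\nu$ add the term $g-\nu\tilde u$ to the forward equation. The remainder $r_1=r-g+\nu\tilde u$ has integral zero and satisfies $|r_1|\le C\delta\tilde u$. So \eqref{tilt} gives \eqref{weak} with $\tilde a=a$ and the drift \eqref{drift}. By Lemma \ref{realize} the record density is $\tilde k\tilde u=f$. \qed

\subsection{Proof for Theorem \ref{th-bv}}

(1) The velocity $q_b=J_b/u_b$ and its $z$-derivative are continuous, and
\[
\partial_tu_b+\partial_z(q_bu_b)=-\lambda_be^{bz}u_b,\qquad\int u_b\,dz=S(t).
\]
Along a solution of $\dot z=q_b(z,t)$, the masses $\int_z^\infty u_b$ and $\int_{-\infty}^zu_b$ have time derivatives $-\int_z^\infty f$ and $-\int_{-\infty}^zf$. Both therefore increase backward in time. The tails of $u_b$ vanish uniformly in $t$, so every solution stays bounded backward in time and extends to $t=0$.

The method of characteristics now shows that $u_b(\cdot,t)$ is the sub-density of the survivors when $Z_0$ has density $u_b(\cdot,0)$. The record density is $\lambda_be^{bz}u_b=f$. Since $S(\tau)+\iint f=1$, almost no path escapes to infinity before $T\wedge\tau$.

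(2) If $J_b\ge0$, the paths in (1) are nondecreasing. Conversely, suppose a model with coefficient $b$ generates $f$. By \eqref{record} and \eqref{baseline}, for almost every $t$ its baseline is $\lambda_b(t)$ and its survivors have sub-density $u_b(\cdot,t)$. For such $t$,
\[
P(Z_{t\wedge T}>z)=\int_z^\infty u_b(y,t)\,dy+\int_0^t\!\!\int_z^\infty f(y,s)\,dy\,ds .
\]
If $Z$ is nondecreasing, the left side is nondecreasing in $t$. The right side is continuously differentiable with derivative $J_b(z,t)$. Hence $J_b\ge0$. \qed

\end{document}
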